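# A Short Proof for Cross-Fitted Control Variates in Slate Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main result of Vlassis, Chandrashekar, Amat Gil and Kallus (2021): a three-fold cross-fitted version of the pseudoinverse estimator for slates is unbiased and asymptotically normal, with the least variance in a class of control-variate estimators. We derive unbiasedness and normality from one identity, and optimality by completing a square. The proof needs no covariances between observations, no joint limit theorem for the folds, and no conditioning on a training sample. It also shows that two folds give the same limit. Separately, we identify the integrability condition that the unbiasedness claim leaves implicit, and show that without it the estimator has no finite mean.

## 1 Introduction

A recommender system often fills several slots at once and observes one reward for the resulting *slate*. Off-policy evaluation (OPE) asks what a new policy would earn, given only the logs of an old one. Because the number of slates grows exponentially with the number of slots, importance weights for whole slates are rarely usable. The pseudoinverse (PI) estimator of Swaminathan et al. (2017) works with slot-level weights instead.

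Vlassis et al. (2021) lower the variance of PI by subtracting one control variate per slot. Their analysis culminates in their Lemma 11: if the control-variate weights are fitted cyclically on three folds, the estimator is unbiased and attains the optimal variance asymptotically. Their proof computes the covariance of every pair of corrected observations, establishes a joint normal limit for the three fold estimates, and recombines these using the limiting fold proportions.

In this paper we give a shorter proof for the same estimator. We regard it as an ordinary control-variate estimator with one control for each pair of a fold and a slot. Each control is a centered sum that contains nothing fitted, so its size can be bounded without reference to the weights. The arrangement of the folds then matters only for unbiasedness.

### 1.1 Related work

The ingredients are classical, and our contribution is to show how few are needed. Limit theory for control variates with estimated coefficients is developed by Glynn and Szechtman (2002). Our closest model is the argument for an unsplit sample, which writes the effect of estimation as a vanishing coefficient error times a control that is bounded in probability. Vlassis et al. (2021) use that argument for their Lemma 3, but take the longer route for Lemma 11. The independence step in our proof of unbiasedness and the orthogonality of the slots also appear in their paper. We prove all of these steps here and assume none of their lemmas.

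Splitting as a remedy for control-variate bias was studied by Nelson (1990) and by Avramidis and Wilson (1993), whose scheme, as we recall it, is also cyclic. Jeunen and Gupta (2026) compare additive control variates with self-normalization in OPE. For exact unbiasedness they refer to cross-fitting, without a separate proof.

The general theory of cross-fitting (Chernozhukov et al., 2018; Kennedy, 2022, Section 4.2) offers a second route to the limit law, and we share with it the comparison to an oracle estimator. That route conditions on the training data, bounds a conditional variance by the $L^2$ error of the fitted function, and then removes the conditioning. Recent instances are van der Laan et al. (2025, Lemma S40) and Lee and Kim (2026). Here one unconditional second moment replaces those three steps.

## 2 Setup and Notation

We observe $n$ iid copies of $(X,A,R)$, consisting of a context, a slate $A=(A_1,\dots,A_K)$ with $A_k\in\{1,\dots,d_k\}$, and a reward. The logging policy is factored, $\mu(a\mid x)=\prod_k\mu_k(a_k\mid x)$. The target policy has slot marginals $\pi_k$, each of which vanishes wherever $\mu_k$ does. Put

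$$
C_k=\frac{\pi_k(A_k\mid X)}{\mu_k(A_k\mid X)}-1,\qquad Z=\Big(1+\sum_k C_k\Big)R,\qquad \theta=\mathbb E[Z].
$$

In the notation of Vlassis et al., $C_k=Y_k-1$ and $Z=GR$. A subscript $i$ marks the $i$-th observation, and $\mathbb E_n$ is the sample average, so PI is $\mathbb E_n[Z]$. As in their paper, the estimand is $\theta$ and no structure is imposed on the mean reward.

For fixed $w\in\mathbb R^K$, define

$$
\Gamma_w=Z-\sum_k w_kC_k,\qquad V_w=\operatorname{Var}(\Gamma_w),\qquad V^*=\inf_{w\in\mathbb R^K}V_w .
$$

We take $Z$ and the $C_k$ to be square integrable, which says exactly that all the $V_w$ are finite. Let $\sigma_k^2=\mathbb E[C_k^2]$. A slot with $\sigma_k=0$ contributes zero almost surely to every estimator below, so we drop it and assume $\sigma_k>0$. We read $0/0$ as $0$ and $\mathcal N(0,0)$ as the point mass at zero.

## 3 The Cross-Fitted Estimator

For $n\ge3$, split the indices, independently of the data, into folds $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of prescribed sizes that differ by at most one. Fold indices are read modulo 3. Define

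$$
S_{jk}=\sum_{i\in\mathcal D_j}C_{ik},\qquad
\hat w^{(j)}_k=\frac{\sum_{i\in\mathcal D_j}Z_iC_{ik}}{\sum_{i\in\mathcal D_j}C_{ik}^2}.
$$

The estimator of Vlassis et al. (2021, Section 5) is

$$
\hat\theta_n^*=\mathbb E_n[Z]-\frac1n\sum_{j,k}\hat w_k^{(j+1)}S_{jk}. \tag{1}
$$

Thus it is PI corrected by the $3K$ controls $S_{jk}/n$. Since the data are iid, every split with the given sizes yields the same distribution for $\hat\theta_n^*$. We therefore treat the split as fixed.

## 4 Optimality and Unbiasedness

### 4.1 Three Folds

**Theorem 1 (Optimal variance with no bias; Vlassis et al., 2021, Lemmas 8 and 11).** *Let $w_k^*=\mathbb E[ZC_k]/\sigma_k^2$. Then:*

*(a) $V^*=V_{w^*}=V_0-\sum_k\mathbb E[ZC_k]^2/\sigma_k^2$.*

*(b) $\sqrt n(\hat\theta_n^*-\theta)\to_d\mathcal N(0,V^*)$.*

*(c) $\mathbb E[\hat\theta_n^*]=\theta$ for every $n\ge3$ at which the fitted weights are integrable.*

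The proviso in (c) is tacit in the original proof, which factors out $\mathbb E[\hat w_k^{(j+1)}]$. It costs no generality, since Section 5 shows that it holds whenever $\hat\theta_n^*$ has a finite mean. The formula in (a) agrees with Lemma 10 of Vlassis et al.; the display in their Lemma 8 omits "$V_0-{}$".

### 4.2 Any Fixed Number of Folds

The proof of the limit law never uses independence between a weight and the sum it multiplies. It therefore gives the following at no further cost.

**Lemma 2 (Arbitrary folds and weights).** *Fix $J\ge1$ and $w\in\mathbb R^K$. For each $n$, take a nonrandom partition into $J$ folds, with sums $S_{jk}$, and random vectors $\hat v^{(j)}$ such that $\hat v^{(j)}\to_p w$ for each $j$. Let*

$$
\tilde\theta_n=\mathbb E_n[Z]-\frac1n\sum_{j,k}\hat v_k^{(j)}S_{jk}.
$$

*Then $\sqrt n(\tilde\theta_n-\theta)\to_d\mathcal N(0,V_w)$. If each $\hat v^{(j)}$ is integrable and independent of the data in fold $j$, then also $\mathbb E[\tilde\theta_n]=\theta$.*

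The case $J=1$ is the plug-in result for an unsplit sample, so one argument covers both the split and the unsplit estimators. For $J=2$, take even folds and fit each fold's weights on the other. The limit is again $\mathcal N(0,V^*)$, as general cross-fitting theory also predicts. Hence the third fold, which Vlassis et al. describe as crucial, is not needed for either conclusion of their Lemma 11.

## 5 When the Mean Exists

This section is not used in the proof of Theorem 1. It shows that part (c) covers every case in which the unbiasedness claim can hold.

**Lemma 3 (Existence of the mean).** *For each $n\ge3$, the estimator $\hat\theta_n^*$ is integrable if and only if all the fitted weights are.*

**Lemma 4 (Bounded data do not suffice).** *There is a problem with uniform logging, bounded density ratios and bounded rewards in which $\mathbb E|\hat\theta_n^*|=\infty$ for every $n\ge3$.*

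In common cases integrability is automatic. If the nonzero values of $|C_k|$ are at least some $c>0$, then $|C_{ik}|\le C_{ik}^2/c$, so $|\hat w_k^{(j)}|\le c^{-1}\max_i|Z_i|$, which is integrable. This covers finite context spaces. It also covers uniform logging with a deterministic target, where $C_k\in\{-1,d_k-1\}$.

In general, one can add $1$ to the sum in the denominator of $\hat w_k^{(j)}$. The modified weight is bounded in absolute value by the integrable variable $\sum_{i\in\mathcal D_j}|Z_iC_{ik}|$, and it still tends to $w_k^*$ in probability. By Lemma 2, the modified estimator satisfies (b) and (c) with no proviso.

## 6 Conclusions and Discussion

The cross-fitted slate estimator differs from one iid average by $3K$ products, each of a weight error and a centered sum. Independence of the two factors removes the bias, and consistency of the weights removes the products from the limit. The only limit theorems needed are the weak law of large numbers, the scalar central limit theorem (CLT) and Slutsky's theorem.

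**Scope.** As in the original result, optimality refers to the variance of the limiting distribution within the class $\{\Gamma_w\}$. Lemma 4 shows that a bound on the finite-sample mean squared error of (1) requires further assumptions.

## 7 Proofs of the Results

**Proof of Theorem 1.** Given $X$, the $C_k$ are independent because $\mu$ is factored, and each has mean $\sum_a\pi_k(a\mid X)-1=0$. Hence $\mathbb E[C_k]=0$, and $\mathbb E[C_kC_l]=0$ for $k\ne l$. It follows that $\mathbb E[\Gamma_w]=\theta$ and

$$
V_w=V_0-2\sum_kw_k\mathbb E[ZC_k]+\sum_k\sigma_k^2w_k^2
=V_0-\sum_k\sigma_k^2(w_k^*)^2+\sum_k\sigma_k^2(w_k-w_k^*)^2,
$$

which proves (a).

Since $\sum_jS_{jk}=n\,\mathbb E_n[C_k]$, definition (1) can be rewritten as

$$
\sqrt n(\hat\theta_n^*-\theta)
=\sqrt n\big(\mathbb E_n[\Gamma_{w^*}]-\theta\big)
-\sum_{j,k}\big(\hat w_k^{(j+1)}-w_k^*\big)\,\frac{S_{jk}}{\sqrt n}. \tag{2}
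$$

The first term on the right has mean zero, and it tends to $\mathcal N(0,V^*)$ by the CLT and (a). Consider any one of the $3K$ products in the sum.

Its first factor tends to $0$ in probability, by the weak law applied to the fold averages of the integrable variables $ZC_k$ and $C_k^2$. Its second factor has second moment $|\mathcal D_j|\sigma_k^2/n\le\sigma_k^2$, so it is bounded in probability. The product therefore tends to $0$ in probability, and Slutsky's theorem gives (b).

The two factors come from different folds, so they are independent, and the second has mean zero. When the first is integrable, the product is thus integrable with mean zero. Taking expectations in (2) gives (c). ∎

**Proof of Lemma 2.** Identity (2) holds with $\tilde\theta_n$, $w$ and $\hat v^{(j)}$ in place of $\hat\theta_n^*$, $w^*$ and $\hat w^{(j+1)}$. Its first term is centered and tends to $\mathcal N(0,V_w)$. Each $S_{jk}/\sqrt n$ is still centered with second moment at most $\sigma_k^2$. So each of the $JK$ products tends to $0$ in probability, and under the additional hypothesis each has mean zero. ∎

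**Proof of Lemma 3.** Sufficiency was shown in the proof of (c). Conversely, suppose that $\hat\theta_n^*$ is integrable, and write $S_j=(S_{j1},\dots,S_{jK})$. Then

$$
n\big(\mathbb E_n[Z]-\hat\theta_n^*\big)=\hat w^{(1)}\cdot S_0+\hat w^{(2)}\cdot S_1+\hat w^{(0)}\cdot S_2
$$

is integrable. By Fubini's theorem, it is integrable over the data in fold 1 for almost every value of the data in folds 0 and 2. With those values fixed, the second term is a linear function of the integrable vector $S_1$ and the third is constant, so the first is integrable too. Hence $S_0$ lies almost surely in the nonrandom linear subspace

$$
L=\{s\in\mathbb R^K:\ \mathbb E|\hat w^{(1)}\cdot s|<\infty\}.
$$

If $u\perp L$, then $0=\mathbb E[(u\cdot S_0)^2]=|\mathcal D_0|\sum_k\sigma_k^2u_k^2$, so $u=0$. Thus $L=\mathbb R^K$, and $\hat w^{(1)}$ is integrable. Rotating the folds gives the same for $\hat w^{(2)}$ and $\hat w^{(0)}$. ∎

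**Proof of Lemma 4.** Take one slot with two actions and uniform logging. Let $X$ be uniform on $(0,1)$, let $\pi_1(1\mid x)=(1+e^{-1/x})/2$, and let $R$ take values in $[1,2]$. Then $C_1=e^{-1/X}$ when $A=1$, and $C_1=-e^{-1/X}$ otherwise.

Fix a fold $\mathcal D_j$ of size $m$ and a number $t\in(0,1)$. With probability $(t/2)^m$, every observation in the fold has $A=1$ and $X\le t$. On that event $Z_i\ge1$ and $0<C_{i1}\le e^{-1/t}$ throughout the fold, so $\hat w_1^{(j)}\ge e^{1/t}$. Therefore

$$
\mathbb E|\hat w_1^{(j)}|\ge(t/2)^me^{1/t}.
$$

The right side tends to infinity as $t\downarrow0$, so the weight is not integrable. By Lemma 3, neither is $\hat\theta_n^*$. ∎
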